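\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newcommand{\nbR}{\mathbb{R}}
\newcommand{\nbN}{\mathbb{N}}
\newcommand{\nbC}{\mathbb{C}}
\newcommand{\nbP}{\mathbb{P}}
\newcommand{\nbE}{\mathbb{E}}
\newcommand{\nbu}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A converse to insensitivity for infinite server queues modulated by a Markov or semi-Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
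\maketitle

\begin{abstract}
The stationary law of the $M/G/\infty$ queue depends on the service time only through its mean. We show that modulating the input can lead to the opposite extreme. Let every transition of a finite irreducible continuous-time Markov chain with at least two states feed its own infinite server queue, with an arbitrary positive service time of finite mean. Then the stationary joint law of the queue lengths and the chain at a single instant determines the transition rates and all service time distributions, up to the unit of time. For one queue with a known phase-type renewal input, or a known Markov modulated Poisson input whose largest or smallest rate is attained in one state, we obtain a dichotomy: the joint law of queue length and phase is either a Poisson product form or determines the whole service time distribution. The phase cannot be omitted, even for Erlang arrivals. Finally, for an unknown and unobserved semi-Markov environment, the queues attached to a cycle of transitions determine their service time distributions up to a common scale. This last result assumes unbounded service times with enough moments, and a power behaviour of the sojourn time distribution at zero.
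\end{abstract}

\section{Introduction}\label{sec:intro}

The number of customers in an infinite server queue is also the number of Incurred But Not Reported (IBNR) claims of an insurer, once service times are read as reporting delays. Under Poisson arrivals its stationary law is Poisson and involves the service time only through the mean \cite{T62}. This is the basic example of insensitivity, a property which in wider classes of models is known to be equivalent to partial balance \cite{S77,W85}.

Much work has been devoted to what replaces the Poisson law when arrivals are dependent. Phase-type arrivals are treated in \cite{RN80}, Markovian arrival streams in \cite{MT02}, and Markov modulated systems in \cite{OP86,BKMT14}. Rabehasaina and Woo \cite{RW18} study a vector of queues jointly with the state of a modulating process, and let the service time depend on the states before and after a switch. They obtain an equation for the joint generating function, which is in general not explicit, and compute two moments. Such formulas show that insensitivity fails. They do not say how far it fails, that is, which features of the service time distribution matter for the stationary law.

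We prove that in the main Markovian models all features matter. Service times have finite means throughout, and there is no discounting.
\begin{itemize}
\item \emph{One queue} (Theorem \ref{th:one}). Consider a Markovian arrival process whose arrival matrix has rank one, or is diagonalizable over $\nbR$ with a simple largest eigenvalue. Either a balance relation holds, and the queue length is Poisson and independent of the phase, or distinct service time distributions always give distinct joint laws of queue length and phase. No regularity of the service times is needed. For an open dense set of arrival matrices, the same dichotomy holds among service times with piecewise analytic tails.
\item \emph{The Markov modulated model of \cite[Section 6]{RW18}} (Theorem \ref{th:all}). Suppose that there are at least two states and that customers can join on entry to each of them. Then the joint law of the state and the queue lengths determines the generator as well as the service times of joining customers, up to the unit of time.
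\item \emph{The semi-Markov model, with the environment hidden} (Theorem \ref{th:semi}). The queue lengths along a cycle of transitions determine their service time distributions up to a common scale, without knowledge of the input. Here the sojourn time distribution behaves as $at^\gamma$ at zero with $\gamma\ge1$, and the service times are unbounded with a moment of order greater than $2\gamma$.
\end{itemize}
Example \ref{ex:iso} shows that one queue length alone does not suffice in general. These are uniqueness results, and we make no claim on rates of estimation. The dichotomy for an arbitrary arrival matrix is left open.

Earlier work on recovering service times in infinite server systems relies on the evolution of the system in time: arrival and departure epochs \cite{B70}, the queue length process \cite{G16,GMRW25}, or its response to a time-varying arrival rate \cite{GK19}; see the survey \cite{ANT21}. Our data is a single stationary marginal.

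The closest results in method are the local Borg--Marchenko theorems \cite{S99,GS00}, from which we borrow the principle that exponentially close Weyl functions force local equality of coefficients. Those theorems concern Schr\"odinger operators, and the higher order theory of \cite{Y02,B23} works with the full Weyl matrix when coefficients are not analytic. A queue supplies only one solution of a non-self-adjoint system, and the unknown is a merely monotone coefficient of the spectral parameter. We use positivity to locate that solution, and then an exponentially weighted $L^2$ estimate in the spirit of \cite{BK81}.

Section \ref{sec:model} sets up the models. Section \ref{sec:general} proves a uniqueness theorem under two algebraic conditions. These are verified in Section \ref{sec:special}, which yields the dichotomy. Section \ref{sec:appli} deals with transition-dependent service times.

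\section{Model description}\label{sec:model}

Let $\{Y(t),\ t\in\nbR\}$ be a stationary Markov chain on $\{1,\dots,\kappa\}$, $\kappa\ge2$, in which the transition $e=(\ell,m)$ occurs at rate $q_e\ge0$ from state $\ell$. Loops $e=(m,m)$ are allowed. The generator $Q$ is irreducible, with stationary row vector $\pi$, and we write $Y=Y(0)$. Given the path of the chain, all service times below are independent. They have finite means and may have an atom at zero.

\medskip\noindent{\bf Model I.} Let $B=(b_e)$ be a nonzero matrix with $0\le b_e\le q_e$. A transition $e$ brings a customer with probability $b_e/q_e$, independently of everything else. Service times are distributed as $L$, with tail $g(t)=\nbP(L>t)$, and $Z$ is the number of customers at time $0$. This is the $MAP/G/\infty$ queue with arrival matrix $B$. Phase-type renewal input has $B$ of rank one, and Markov modulated Poisson input has $B$ diagonal.

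\medskip\noindent{\bf Model II.} Every transition $e$ brings a customer of type $e$, whose service time is distributed as $L_e$, with tail $g_e$. The number of type $e$ customers at time $0$ is $Z_e$. This is the stationary version of the vector of $\kappa^2$ queues in \cite[Section 6]{RW18}, with exponential sojourn times and no discount.

\medskip\noindent{\bf Notation.} Transposition is denoted by $\top$ and derivatives by a prime. The $\be_j$ are the unit column vectors. We let ${\cal G}$ be the set of nonincreasing, right continuous, integrable functions from $[0,\infty)$ to $[0,\infty)$. We call $g\in{\cal G}$ \emph{piecewise analytic} if, for every $t_0\ge0$, it is the sum of a power series in $t-t_0$ on some interval $[t_0,t_0+\delta)$. Phase-type, uniform, deterministic and Pareto tails are examples. When two models are compared, the second one carries a tilde.

We shall use Carleson's embedding theorem \cite[Theorem II.3.9]{G07}: if a measure $\mu$ on an open half-plane gives mass at most $Ah$ to every square of side $h$ resting on the boundary, then $\int|F|^2d\mu\le CA\|F\|_{H^2}^2$ for all $F$ in the Hardy space $H^2$, with $C$ absolute. It has the following consequence.

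\begin{lemm}\label{lem:lines}
There is an absolute constant $C$ such that, for every bounded interval $I$, every $f\in L^2(I)$ and every straight line $\Gamma\subset\nbC$,
$$
\int_\Gamma\frac{\big|\int_If(x)\ee^{\eta x}dx\big|^2}{\sup_{x\in I}|\ee^{\eta x}|^2}\,|d\eta|\le C\|f\|_{L^2(I)}^2 .
$$
\end{lemm}
\begin{proof}
If $\Gamma$ is the imaginary axis this is Plancherel's theorem. Otherwise let $x_0<x_1$ be the endpoints of $I$. For $\re\eta<0$ the integrand is $|F(\eta)|^2$, where $F(\eta)=\int_0^{x_1-x_0}f(x_0+x)\ee^{\eta x}dx$ has norm $\sqrt{2\pi}\|f\|_{L^2(I)}$ in $H^2$ of the left half-plane. Arc length on $\Gamma$ satisfies Carleson's condition with $A=\sqrt2$. For $\re\eta>0$, argue from the endpoint $x_1$.
\end{proof}

\section{General results}\label{sec:general}

\subsection{The generating function}

For a nonnegative matrix $B$ and $g\in{\cal G}$, put $M(w):=Q^\top+wB^\top$ and
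\begin{equation}\label{eq:series}
u(t;w):=\pi^\top+\sum_{n\ge1}w^n\int_{t<t_1<\dots<t_n}\prod_{i=1}^n\Big[g(t_i)\,\ee^{(t_i-t_{i-1})Q^\top}B^\top\Big]\pi^\top\,dt_1\cdots dt_n,
\end{equation}
where $t_0=t$ and the factors are ordered from left to right. The next proposition is the stationary form of equations found in \cite{RN80,MT02,RW18}.

\begin{prop}\label{prop:gf}
The vector $u(t;w)$ is entire in $w$, positive for $w\ge0$, absolutely continuous in $t$, and
\begin{equation}\label{eq:ode}
u'(t;w)=-M(wg(t))\,u(t;w).
\end{equation}
In Model I, $u_m(0;w)=\nbE\big((1+w)^Z\nbu_{[Y=m]}\big)$. If $\pi B=\lambda\pi$, then $Z$ is Poisson with mean $\lambda\nbE(L)$ and is independent of $Y$.
\end{prop}
\begin{proof}
The $n$th term of \eqref{eq:series} is nonnegative for $w\ge0$, and has norm at most $(C|w|\int g)^n/n!$. The series satisfies $u(t)=\pi^\top+w\int_t^\infty\ee^{(r-t)Q^\top}B^\top u(r)g(r)dr$, which gives \eqref{eq:ode} since $\pi Q=0$.

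The density of arrivals at times $-t_n<\dots<-t_1$, jointly with $Y=m$, is the $m$th entry of $\pi B\ee^{(t_n-t_{n-1})Q}B\cdots B\ee^{t_1Q}$. These customers are all present at time $0$ with probability $\prod g(t_i)$. So the coefficient of $w^n$ in $u_m(0;w)$ is $\nbE\big(\binom Zn\nbu_{[Y=m]}\big)$. If $\pi B=\lambda\pi$, the series at $t=0$ sums to $\ee^{\lambda w\nbE(L)}\pi^\top$.
\end{proof}

We work under the following conditions on $(Q,B)$. In them, coordinates are numbered from $0$ to $\kappa-1$.

\begin{itemize}
\item[(A)] There are an integer $d\ge1$, a number $\mu>0$, an invertible complex matrix $T$, a diagonalizable matrix $J$ with integer eigenvalues, a matrix $\Omega=\diag(\omega_0,\dots,\omega_{\kappa-1})$ and a matrix polynomial $E$ such that
\begin{equation}\label{eq:normal}
k^{-J}T^{-1}M(k^d/\mu)\,T\,k^{J}=k\Omega+E(1/k),\qquad k\ne0 .
\end{equation}
Moreover $\omega_0$ is real, $\omega_0>\re\omega_j$ for $j\neq0$, and the set ${\cal J}:=\{j\ne0:\ J_{j0}\ne0\}$ is not empty.
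\item[(B)] There are a closed sector $\Sigma=\{|\arg k|\le\vartheta\}$, $0<\vartheta\le\pi/2$, and $c_0>0$ with two properties. First, $\re k(\omega_0-\omega_j)\ge0$ for all $k\in\Sigma$ and all $j$. Second, every $\zeta$ with $\re\zeta=1$ equals $k(\omega_0-\omega_j)$ for some $j\in{\cal J}$ and some $k\in c_0+\Sigma$.
\end{itemize}

\subsection{Behaviour for large arguments}\label{sec:large}

Assume (A) and $g(0)>0$. Introduce the parameter $k$, the variable $x$ and the function $s$ by
\begin{equation}\label{eq:change}
k^d=\mu g(0)w,\qquad x=\int_0^t\Big(\frac{g(r)}{g(0)}\Big)^{1/d}dr,\qquad s(x)=\Big(\frac{g(t(x))}{g(0)}\Big)^{1/d}.
\end{equation}
Then $s$ is nonincreasing and right continuous, $s(0)=1$, and $t(x)=\int_0^xdy/s(y)$. Apply \eqref{eq:normal} with $ks(x)$ in place of $k$. This shows that $\hat u(x):=k^{-J}T^{-1}u(t(x);w)$ solves
\begin{equation}\label{eq:U}
U'=-\big(kS\Omega S^{-1}+H\big)U,\qquad S:=s^J,\quad H:=s^{-1}S\,E\big(1/(ks)\big)S^{-1}.
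\end{equation}
As a function of $s\in[1/2,1]$, $H$ is bounded and Lipschitz, uniformly in complex $|k|\ge1$. We also need the adjoint equation $W'=W(kS\Omega S^{-1}+H)$ for row vectors. For solutions $U$ and $W$, the product $WU$ is constant.

We work on an interval $[0,X]$ with $X\le1$. Let $\nu$ be a measure on $(0,X]$ dominating $dx+|ds|$, and let $\varepsilon$ be its mass. By right continuity, $\varepsilon$ can be made as small as desired by decreasing $X$. Constants denoted by $C$, and those in $O(\varepsilon)$, depend only on the data in (A) and (B). Positive constants $C_X$, $c_X$ may also depend on $X$ and on the tails.

The first lemma is Levinson's classical construction \cite[Chapter 3]{CL55}, with a measure as perturbation.

\begin{lemm}\label{lem:birk}
Let $\varepsilon$ be small enough. For $|k|\ge1$ and each $i$, there are solutions $U_i$ of \eqref{eq:U} and $W_i$ of the adjoint equation on $[0,X]$ such that
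\begin{align}
(S^{-1}U_i)_b(x)&=\delta_{bi}\ee^{-k\omega_ix}+\int G_b(x,y)\,\ee^{-k\omega_b(x-y)}m_b(dy),&|m_b|(dy)&\le C|\ee^{-k\omega_iy}|\nu(dy),\label{eq:repU}\\
(W_iS)_b(x)&=\delta_{bi}\ee^{k\omega_ix}+\int G^*_b(x,y)\,\ee^{k\omega_b(x-y)}m^*_b(dy),&|m^*_b|(dy)&\le C|\ee^{k\omega_iy}|\nu(dy).\label{eq:repW}
\end{align}
Each kernel $G_b$, $G_b^*$ is either $\nbu_{[y\le x]}$ or $-\nbu_{[y>x]}$, and
\begin{equation}\label{eq:kernel}
\big|G_b(x,y)\ee^{-k(\omega_b-\omega_i)(x-y)}\big|\le1,\qquad\big|G^*_b(x,y)\ee^{k(\omega_b-\omega_i)(x-y)}\big|\le1 .
\end{equation}
In particular
\begin{equation}\label{eq:size}
U_i(x)=\ee^{-k\omega_ix}\big(\be_i+O(\varepsilon)\big),\qquad W_i(x)=\ee^{k\omega_ix}\big(\be_i^\top+O(\varepsilon)\big).
\end{equation}
The coordinate of index $0$ of $U_0(0)$ is $1$. Under (B), $U_0(0)$ is continuous in $k\in1+\Sigma$ and holomorphic in the interior.
\end{lemm}
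\begin{proof}
Take $G_b=\nbu_{[y\le x]}$ if $b=i$ or $\re k(\omega_b-\omega_i)>0$, and $G_b=-\nbu_{[y>x]}$ otherwise. Put
$$
m(dy)=(dS^{-1})(y)\,U_i(y)-S^{-1}HU_i(y)\,dy .
$$
Then \eqref{eq:repU} is a fixed point equation for $V=S^{-1}U_i$. By \eqref{eq:kernel}, its linear part has norm at most $C\varepsilon$ on bounded Borel functions normed by $\sup_x|\ee^{k\omega_ix}V(x)|$. So it has a solution, which satisfies the stated bounds.

This solution is right continuous and of bounded variation, with $dV=-k\Omega V\,dx+m(dx)$. Comparing atoms gives $V(y-)=S^{-1}(y-)U_i(y)$, so that $U_i$ is continuous. Hence $dV=(dS^{-1})U_i+S^{-1}dU_i$, and \eqref{eq:U} follows.

For $i=0$ and $k\in1+\Sigma$, the kernels do not depend on $k$, and the Neumann series gives holomorphy. The construction of $W_i$ is the same, with $k$ replaced by $-k$ in the exponents and kernels, and $m^*(dy)=W_i\,dS+W_iHS\,dy$.
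\end{proof}

For real $k$, positivity ties the generating function to $U_0$, whatever $g$ does beyond $t(X)$.

\begin{lemm}\label{lem:true}
For large real $k$, the coordinate $\hat u_0(0)$ is nonzero and
\begin{equation}\label{eq:true}
\big|\hat u(0)/\hat u_0(0)-U_0(0)\big|\le C_X\ee^{-c_Xk}.
\end{equation}
In particular $\hat u(0)/\hat u_0(0)\to\be_0$ as $k\to+\infty$.
\end{lemm}
\begin{proof}
For $t\le t'$ let $\Psi(t,t')$ be the propagator of \eqref{eq:ode}, so that $u(t)=\Psi(t,t')u(t')$. For $w\ge0$ we have $\Psi(t,t')\ge\ee^{(t'-t)Q^\top}\ge0$ entrywise.

Put $t_1=t(X)$. For $w\ge1$, irreducibility shows that all entries of $\Psi(t_1,t_1+1/w)$ lie between $c_Xw^{-\kappa}$ and $C_X$. Thus $\min_mu_m(t_1)\ge c_Xw^{-\kappa}|u(t_1)|$. As $\Psi(0,t_1)$ is nonnegative,
$$
|u(0)|\ge c_Xw^{-\kappa}\,\|\Psi(0,t_1)\|\,|u(t_1)| .
$$
Now $Tk^JU_0(x(t))$ solves \eqref{eq:ode}. So \eqref{eq:size} gives $\|\Psi(0,t_1)\|\ge k^{-C}\ee^{k\omega_0X}$ for large $k$, and therefore $|\hat u(X)|\le k^C\ee^{-k\omega_0X}|\hat u(0)|$.

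Let $v=\hat u(0)-\hat u_0(0)U_0(0)$, so that $v_0=0$. For $j\ne0$, evaluate the constants $W_j\hat u$ and $W_jU_0$ at $X$. This yields
$$
|W_j(0)v|\le k^C\ee^{-k(\omega_0-\re\omega_j)X}|\hat u(0)| .
$$
Since $W_j(0)=\be_j^\top+O(\varepsilon)$, we get $|v|\le C_X\ee^{-c_Xk}|\hat u(0)|$, which implies \eqref{eq:true}. The last assertion holds because $U_0(0)=\be_0+O(\varepsilon)$ and $\varepsilon$ is arbitrarily small.
\end{proof}

\subsection{The uniqueness theorem}

\begin{theorem}\label{th:unique}
Assume (A) and let $g,\tilde g\in{\cal G}$. Assume also that (B) holds, or that $g$ and $\tilde g$ are both piecewise analytic. If the vectors $u(0;w)$ and $\tilde u(0;w)$ are proportional for every $w>0$, then $g=\tilde g$.
\end{theorem}
\begin{proof}
\emph{Step 1: localization.} Suppose $g\neq\tilde g$, and let $t_0$ be the largest number such that $g=\tilde g$ on $[0,t_0)$. The two propagators on $[0,t_0]$ are equal and invertible, so $u(t_0;w)$ and $\tilde u(t_0;w)$ are proportional. After a shift we may take $t_0=0$. The tails do not both vanish there, so we may assume $g(0)>0$. It suffices to prove that $g=\tilde g$ on a right neighbourhood of $0$.

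\medskip\emph{Step 2: $g(0)=\tilde g(0)$.} Suppose first that $\tilde g(0)>0$, and let $\rho=(\tilde g(0)/g(0))^{1/d}$. By Lemma \ref{lem:true}, both $k^{-J}T^{-1}u(0;w)$ and $(\rho k)^{-J}T^{-1}u(0;w)$ converge in direction to $\be_0$. So $\be_0$ is an eigenvector of $\rho^{-J}$. If $\rho\ne1$, it is an eigenvector of $J$, contrary to ${\cal J}\ne\emptyset$. If $\tilde g(0)=0$, then $u(0;w)$ has the fixed direction $\pi^\top$, and the same contradiction arises with $\rho=2$.

\medskip\emph{Step 3: an integral identity.} The two models now share the parameter $k$. Each has its own time change \eqref{eq:change}, and we regard $s$ and $\tilde s$ as functions of the same variable $x\in[0,X]$. Take $\nu=dx+|ds|+|d\tilde s|$ and set
$$
\varphi:=\log(s/\tilde s),\qquad D:=\tilde S^{-1}S=\ee^{\varphi J},\qquad\Delta(k):=U_0(0)-\tilde U_0(0).
$$
Since $t(x)=\int_0^xdy/s(y)$, it is enough to show that $\varphi=0$ near $0$. We have $|\varphi|\le C\varepsilon$ and
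\begin{equation}\label{eq:D}
D_{ab}=J_{ab}\varphi+O(\varepsilon|\varphi|)\quad(a\ne b),\qquad|\tilde H-H|\le C|\varphi| .
\end{equation}
The hypothesis and Lemma \ref{lem:true} give
\begin{equation}\label{eq:real}
|\Delta(k)|\le C_X\ee^{-c_Xk},\qquad k\in[1,\infty).
\end{equation}

Fix $j\in{\cal J}$. Write $\zeta=k(\omega_0-\omega_j)$, $\beta=\re\zeta$, $V=S^{-1}U_0$ and $V^*=\tilde W_j\tilde S$. The differential equations give
$$
(\tilde W_jU_0)'=kV^*(\Omega D-D\Omega)V+\tilde W_j(\tilde H-H)U_0 .
$$
Integrate over $[0,X]$, and use $\tilde W_j(0)U_0(0)=\tilde W_j(X)\tilde U_0(X)+\tilde W_j(0)\Delta(k)$. By \eqref{eq:size} and \eqref{eq:D}, the quantity
\begin{equation}\label{eq:I}
I_j(k):=\sum_{a,b}(\omega_a-\omega_b)\int_0^XD_{ab}\,V_a^*\,V_b\,dx
\end{equation}
satisfies
\begin{equation}\label{eq:Ibound}
|I_j(k)|\le\frac C{|k|}\Big(\ee^{-\beta X}+|\Delta(k)|+\int_0^X|\varphi(x)|\ee^{-\beta x}dx\Big).
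\end{equation}
Only pairs with $\omega_a\ne\omega_b$ occur in \eqref{eq:I}. This cancellation is what allows tails with no smoothness. We shall compare $I_j(k)$ with $(\omega_j-\omega_0)J_{j0}\hat\varphi(\zeta)$, where $\hat\varphi(\zeta):=\int_0^X\varphi(x)\ee^{-\zeta x}dx$.

\medskip\emph{Step 4: piecewise analytic tails.} In this case $\varphi$ is a power series near $0$. If it is not zero, then $\varphi(x)\sim\varphi_rx^r$ for some integer $r$ and some $\varphi_r\ne0$. For real $k\to+\infty$, \eqref{eq:size} and \eqref{eq:D} give
$$
I_j(k)=(\omega_j-\omega_0)J_{j0}\hat\varphi(\zeta)+O\Big(\varepsilon\int_0^X|\varphi|\ee^{-\beta x}dx\Big).
$$
Here $\hat\varphi(\zeta)\sim\varphi_r\,r!\,\zeta^{-r-1}$, the last integral is equivalent to $|\varphi_r|\,r!\,\beta^{-r-1}$, and $|\zeta|/\beta$ is constant. If $X$ is small enough, $|I_j(k)|$ is therefore of exact order $k^{-r-1}$. But \eqref{eq:real} and \eqref{eq:Ibound} give $I_j(k)=O(k^{-r-2})$, a contradiction. From now on we assume (B).

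\medskip\emph{Step 5: extension to the sector.} The function $\Delta$ is bounded on $1+\Sigma$. On the half-sector $0\le\arg z\le\vartheta$, consider
$$
\Delta(1+z)\exp\big(c_X\,\ii\,\ee^{-\ii\vartheta}z/\sin\vartheta\big).
$$
The exponential has modulus $\exp(c_X|z|\sin(\vartheta-\arg z)/\sin\vartheta)$. So this function is of exponential type and, by \eqref{eq:real}, bounded on both boundary rays. The opening is less than $\pi$, so it is bounded by the Phragm\'en--Lindel\"of theorem. The lower half-sector is treated in the same way. It follows that
\begin{equation}\label{eq:sector}
|\Delta(k)|\le C_X\ee^{-c_Xh},\qquad k\in1+h+\Sigma,\quad h\ge0 .
\end{equation}

\medskip\emph{Step 6: the weighted estimate.} Fix $\beta\ge2/c_0$ and put $n(\beta):=\|\varphi\,\ee^{-\beta x}\|_{L^2(0,X)}$. For $j\in{\cal J}$, let $\Gamma_j$ be the set of $\zeta$ with $\re\zeta=\beta$ such that $k=\zeta/(\omega_0-\omega_j)$ lies in $c_0\beta+\Sigma$. By (B), these sets cover the line $\re\zeta=\beta$. The $L^2$ norm of $1/\zeta$ on that line is $\sqrt{\pi/\beta}$. Hence \eqref{eq:Ibound} and \eqref{eq:sector} give
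\begin{equation}\label{eq:up}
\|I_j\|_{L^2(\Gamma_j)}\le C\beta^{-1/2}n(\beta)+C_X\ee^{-c_X\beta}.
\end{equation}
We claim that
\begin{equation}\label{eq:low}
\big\|I_j-(\omega_j-\omega_0)J_{j0}\hat\varphi\big\|_{L^2(\Gamma_j)}\le C\varepsilon\,n(\beta).
\end{equation}

Insert \eqref{eq:repU} and \eqref{eq:repW} into \eqref{eq:I}. The product of the two leading terms contributes $(\omega_j-\omega_0)\int_0^XD_{j0}\ee^{-\zeta x}dx$. The function $D_{j0}$ does not depend on $k$. So, by \eqref{eq:D} and Plancherel's theorem, this contribution differs from $(\omega_j-\omega_0)J_{j0}\hat\varphi$ by at most $C\varepsilon n(\beta)$ in $L^2$.

For the other terms, view each leading term as coming from a unit mass $\delta_0$ at the origin, with kernel $\nbu_{[y\le x]}$. The measure $(\delta_0+\nu)\otimes(\delta_0+\nu)$ gives mass at most $3\varepsilon$ to the pairs $(y,y')\ne(0,0)$. The other terms are bounded by the integral, over these pairs, of $C\sum_{\omega_a\ne\omega_b}|F_{ab}|$, where
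$$
F_{ab}=\int_ID_{ab}(x)\,\ee^{-\zeta x}\,\ee^{-k(\omega_b-\omega_0)(x-y)}\,\ee^{k(\omega_a-\omega_j)(x-y')}dx
$$
and $I$ is the interval on which $G_b(x,y)G_a^*(x,y')\ne0$. For fixed $(y,y')$, at most four intervals $I$ occur as $k$ varies.

Write the product of the three exponentials as $\alpha\,\ee^{-\beta x}\ee^{\eta x}$, where $\eta=\beta+k(\omega_a-\omega_b)$ and $\alpha$ does not depend on $x$. By \eqref{eq:kernel}, $|\alpha|\sup_I|\ee^{\eta x}|\le1$. As $\zeta$ runs through $\Gamma_j$, the point $\eta$ moves along a straight line with speed $|\omega_a-\omega_b|/|\omega_0-\omega_j|\ne0$. Lemma \ref{lem:lines}, applied to $f=D_{ab}\ee^{-\beta x}$, therefore gives $\|F_{ab}\|_{L^2(\Gamma_j)}\le Cn(\beta)$ uniformly in $(y,y')$. Minkowski's inequality now proves \eqref{eq:low}.

Combine \eqref{eq:up} and \eqref{eq:low}, sum over $j\in{\cal J}$ and use Plancherel's theorem:
$$
n(\beta)\le C\big(\varepsilon+\beta^{-1/2}\big)n(\beta)+C_X\ee^{-c_X\beta}.
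$$
Choose $X$ so that $C\varepsilon\le1/4$. Then $n(\beta)\le2C_X\ee^{-c_X\beta}$ for large $\beta$. For $x_1<\min(c_X,X)$ we obtain $\int_0^{x_1}\varphi^2dx\le\ee^{2\beta x_1}n(\beta)^2\to0$ as $\beta\to\infty$. By right continuity $\varphi=0$ on $[0,x_1)$, which completes the proof.
\end{proof}

\section{Special cases}\label{sec:special}

To obtain \eqref{eq:normal} it suffices to find linear coordinates and a diagonal integer matrix $N$ such that
\begin{equation}\label{eq:N}
k^{-N}M(k^d/\mu)k^N=kA+(\text{a polynomial in }1/k),
\end{equation}
with $A$ diagonalizable. Then $\Omega$ and $J$ are the matrices of $A$ and $N$ in an eigenbasis $r_0,\dots,r_{\kappa-1}$ of $A$. In these terms, Lemma \ref{lem:true} says that $k^{-N}u(0;w)$ converges in direction to $r_0$.

\subsection{Diagonalizable arrival matrices}

\begin{prop}\label{prop:diag}
Suppose that $B\ge0$ is diagonalizable over $\nbC$, that its spectral radius is a simple eigenvalue, and that $\pi B$ is not proportional to $\pi$. Then (A) holds. If the eigenvalues of $B$ are real, (B) holds too.
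\end{prop}
\begin{proof}
Use coordinates in which $B^\top=\Omega$ is diagonal, with $\omega_0$ the spectral radius. Then $\re\omega_j<\omega_0$ for $j\ne0$. Let $Q^\circ$ be the matrix of $Q^\top$ in these coordinates. With $d=\mu=1$ and $N=\diag(0,-1,\dots,-1)$, \eqref{eq:N} holds for $A=\Omega+\sum_{j\ne0}Q^\circ_{j0}\be_j\be_0^\top$. An eigenbasis of $A$ is
\begin{equation}\label{eq:r0}
r_0=\be_0+\sum_{j\ne0}\frac{Q^\circ_{j0}}{\omega_0-\omega_j}\,\be_j,\qquad r_j=\be_j\quad(j\ne0).
\end{equation}
Thus $J_{j0}=-Q^\circ_{j0}/(\omega_0-\omega_j)$ for $j\neq0$.

If all these numbers vanished, the nonnegative Perron eigenvector of $B^\top$ would be an eigenvector of $Q^\top$. Summing its entries shows that the eigenvalue would be $0$. The vector would then be a multiple of $\pi^\top$, which is excluded. This proves (A). For real eigenvalues, (B) holds with $\vartheta=\pi/2$ and $c_0=1/(\omega_0-\omega_j)$, for any $j\in{\cal J}$.
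\end{proof}

\subsection{Phase-type interarrival times}

\begin{prop}\label{prop:rank}
If $B\ge0$ has rank one and $\pi B$ is not proportional to $\pi$, then (A) and (B) hold.
\end{prop}
\begin{proof}
Write $B^\top=\bb\bc^\top$ with $\bb,\bc\ge0$. By irreducibility $\bc^\top\ee^{tQ^\top}\bb>0$ for $t>0$. So there is a least $d\ge1$ with $\mu:=\bc^\top(Q^\top)^{d-1}\bb\ne0$, and $\mu>0$. If $d=1$, then $B$ is diagonalizable with eigenvalues $\mu,0,\dots,0$, and Proposition \ref{prop:diag} applies.

Let $d\ge2$. Put $\bb_l=(Q^\top)^l\bb$ and $\xi_i(v)=\bc^\top(Q^\top)^iv$. Then
\begin{equation}\label{eq:tri}
\xi_i(\bb_l)=0\quad\text{if }i+l<d-1,\qquad\xi_i(\bb_l)=\mu\quad\text{if }i+l=d-1 .
\end{equation}
Hence every vector has a unique decomposition
\begin{equation}\label{eq:dec}
v=\sum_{l<d}\alpha_l\bb_l+\eta(v),\qquad\eta(v)\in\bigcap_{i<d}\ker\xi_i,
\end{equation}
and $\xi_0(v)=\mu\alpha_{d-1}$. We use $(\xi_0,\dots,\xi_{d-1},\eta)$ as coordinates. For $M=M(k^d/\mu)$ we have
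\begin{align*}
\xi_i(Mv)&=\xi_{i+1}(v)\quad(i<d-1),\qquad\xi_{d-1}(Mv)=k^d\xi_0(v)+\xi_d(v),\\
\eta(Mv)&=\mu^{-1}\xi_0(v)\,\eta(\bb_d)+\eta\big(Q^\top\eta(v)\big).
\end{align*}
Let $N$ multiply $\xi_i$ by $i$ and $\eta$ by $0$. Then \eqref{eq:N} holds with $A(\xi_0,\dots,\xi_{d-1},\eta)=(\xi_1,\dots,\xi_{d-1},\xi_0,0)$.

For $0\le j<d$, $A$ has the eigenvalue $\omega_j=\ee^{2\pi\ii j/d}$, with eigenvector $r_j=(1,\omega_j,\dots,\omega_j^{d-1},0)$. It vanishes on the remaining coordinates. For $1\le j<d$,
$$
J_{j0}=\frac1d\sum_{i<d}i\,\omega_j^{-i}=\frac1{\omega_j^{-1}-1}\ne0 .
$$
This proves (A).

For (B) take $\vartheta=\pi/d$. The first property is clear. For the second, note that $1-\omega_j=2\sin(\pi j/d)\,\ee^{\ii\psi_j}$, where $\psi_j=\pi j/d-\pi/2$. Let $\re\zeta=1$ and $\psi=\arg\zeta$. Choose $j\in\{1,\dots,d-1\}$ with $\psi_j$ nearest to $\psi$, and put $k=\zeta/(1-\omega_j)$. Then $\arg k=\psi-\psi_j$ and $|k|\ge1/(2\cos\psi)$. Either $|\arg k|\le\vartheta/2$, or $\vartheta-|\arg k|=\pi/2-|\psi|$. In both cases
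$$
|k|\sin(\vartheta-|\arg k|)\ge\tfrac12\sin(\vartheta/2)=:c_0,
$$
which implies $k\in c_0+\Sigma$.
\end{proof}

\subsection{The dichotomy for one queue}

\begin{theorem}\label{th:one}
In Model I, fix $(Q,B)$ and assume one of the following:
\begin{itemize}
\item[(i)] $B$ has rank one;
\item[(ii)] $B$ is diagonalizable over $\nbR$ and its largest eigenvalue is simple;
\item[(iii)] $B$ is diagonal and its smallest diagonal entry occurs once;
\item[(iv)] $B$ is diagonalizable over $\nbC$, its spectral radius is a simple eigenvalue, and only service times with piecewise analytic tails are considered.
\end{itemize}
If $\pi B=\lambda\pi$ for some $\lambda$, then the law of $(Y,Z)$ depends on $L$ only through $\nbE(L)$. Otherwise the law of $(Y,Z)$ determines the distribution of $L$. In the latter case, so does the law of $(Y,Z+Z^\circ)$, where $Z^\circ$ is any unknown $\nbN$-valued variable independent of $(Y,Z)$.
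\end{theorem}
\begin{proof}
The first case is in Proposition \ref{prop:gf}. In the second, suppose that $(Y,Z+Z^\circ)$ and $(\tilde Y,\tilde Z+\tilde Z^\circ)$ have the same law. The generating functions of $Z^\circ$ and $\tilde Z^\circ$ are positive scalar factors for $w\in(-1,0]$. So $u_m(0;w)\tilde u_{m'}(0;w)=u_{m'}(0;w)\tilde u_m(0;w)$ on this interval, and hence for all $w\in\nbC$.

Cases (i), (ii) and (iv) now follow from Theorem \ref{th:unique} and Propositions \ref{prop:diag} and \ref{prop:rank}. In case (iii), let $b$ be the largest entry of $B$. Replacing $B$ by $bI-B$ turns $u(0;w)$ into $\ee^{bw\nbE(L)}u(0;-w)$, and Proposition \ref{prop:diag} applies to $bI-B$.
\end{proof}

Case (iv) covers every $B$ with distinct eigenvalues. Case (i) covers the model of \cite{RW18} with one queue, Poisson epochs, no discount and Markovian batches of size $0$ or $1$. There, the joint law of the queue length and the size of the last batch determines the service time distribution. The next example shows that $Y$ cannot be dropped.

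\begin{example}\label{ex:iso}
Let $\kappa=2$, $q_{12}=q_{21}=1$ and $B=\be_1\be_2^\top$, so that interarrival times are Erlang with two phases. Let $g$ vanish on $[t^*,\infty)$, and agree on $[0,t^*)$ with a smooth function satisfying $0<g<1$ and $g'<0$ on $[0,t^*]$. We construct a continuum of tails giving the same law of $Z$.

By \eqref{eq:ode}, $\psi=2\ee^{-t}u_1$ solves $\psi''=(1+wg)\psi$ and equals $\ee^{-t}$ for $t\ge t^*$. Moreover $\nbE\big((1+w)^Z\big)=(\psi(0)-\psi'(0))/2$. The substitution $x=\int_0^t\sqrt g$, $\chi=g^{1/4}\psi$ preserves Wronskians, and gives $\chi''=(v+w)\chi$ on an interval $[0,l]$, with $v$ smooth. For $w=0$ we have the solutions $\chi_\pm=g^{1/4}\ee^{\pm t}$.

Put $h_0=\chi_+'(0)/\chi_+(0)$ and $h_1=-\chi_-'(l)/\chi_-(l)$. Let $\chi_w$ be the solution with $\chi_w(0)=1$ and $\chi_w'(0)=h_0$. Constancy of the Wronskian gives
$$
\nbE\big((1+w)^Z\big)={\cal D}(w)/{\cal D}(0),\qquad{\cal D}(w):=\chi_w'(l)+h_1\chi_w(l).
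$$
Conversely, every smooth triple close to $(v,h_0,h_1)$ comes from a tail of the same kind. Indeed, take positive solutions $\chi_+$, $\chi_-$ for $w=0$ satisfying the left and right boundary conditions respectively, with $\chi_+'\chi_--\chi_+\chi_-'=2$. Then set $g=(\chi_+\chi_-)^2$ and $dt=dx/(\chi_+\chi_-)$.

We now use the classical isospectral deformation; see \cite{IT83}. Let $\phi$ be a real eigenfunction of this Sturm--Liouville problem, and let $\Theta=1+c\int_0^x\phi^2$. The function $\chi_w-c\,\phi\,\Theta^{-1}\int_0^x\phi\chi_w$ plays the role of $\chi_w$ for the triple
$$
\big(v-2(\log\Theta)'',\ \ h_0-c\phi(0)^2,\ \ h_1+c\phi(l)^2/\Theta(l)\big),
$$
and substitution shows that ${\cal D}$ is unchanged. Small values of $c$ give distinct tails, because $h_0$ is determined by the tail and $\phi(0)\ne0$.
\end{example}

\section{Application: Service times depending on the transition}\label{sec:appli}

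\subsection{Markovian environment}

In Model II, the input need not be known either.

\begin{theorem}\label{th:all}
In Model II, suppose that for every state $m$ there is a transition $e=(\ell,m)$ with $q_e\nbP(L_e>0)>0$. A second such model on the same state space has the same law of $(Y,(Z_e)_e)$ if and only if, for some $c>0$,
$$
\tilde Q=cQ\qquad\text{and}\qquad\tilde q_e\,\tilde g_e(t)=c\,q_e\,g_e(ct)\quad\text{for all }e\text{ and all }t\ge0 .
$$
If service times are positive in both models, this says that $\tilde q_e=cq_e$ for all $e$, and that $\tilde L_e$ is distributed as $L_e/c$ whenever $q_e>0$.
\end{theorem}
\begin{proof}
The condition is sufficient, since neither a change of time unit nor a loop bringing a zero service time affects the law.

Conversely, suppose that the laws agree. For $e=(\ell,m)$, the generating function of $(Y,Z_e)$ is $u(0;w)$, built from $B=\be_\ell\be_m^\top$ and $g=q_eg_e\in{\cal G}$. Since $\kappa\ge2$, $\pi B$ is not proportional to $\pi$. So Proposition \ref{prop:rank} applies, with $\bb=\be_m$ and $\bc=\be_\ell$.

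We first recover $Q$. Fix $m$, and choose $e=(\ell,m)$ with $q_eg_e(0)>0$. This inequality means $\nbE(Z_e)>0$, so it holds in both models. We claim that, up to a scalar factor,
\begin{equation}\label{eq:expand}
u(0;w)=(1+o(1))\,\be_m+k^{-1}Q^\top\be_m+o(1/k),\qquad w\to+\infty .
\end{equation}
If $\ell=m$, this is Lemma \ref{lem:true} together with \eqref{eq:r0}. If $\ell\ne m$, then $d\ge2$, and Lemma \ref{lem:true} gives $\xi_i(u)=k^i(1+o(1))$ for $i<d$ and $\eta(u)=o(1)$, up to a scalar. Solving the triangular system \eqref{eq:tri} gives $\mu\alpha_l=k^{d-1-l}(1+o(1))$ in \eqref{eq:dec}. Multiplication by $\mu k^{1-d}$ yields \eqref{eq:expand}.

It follows that, for $i\ne m$,
$$
\frac{u_i(0;w)}{\sum_{i'\ne m}u_{i'}(0;w)}\longrightarrow\frac{Q_{mi}}{|Q_{mm}|},\qquad w\to+\infty .
$$
So the two models have the same jump chain. They also have the same $\pi$, which is the law of $Y$. The vector $(\pi_m|Q_{mm}|)_m$ is proportional to the stationary law of the jump chain. Hence $\tilde Q=cQ$ for some $c>0$.

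After changing the unit of time in the first model, we may assume $c=1$. Theorem \ref{th:unique}, applied to each transition separately, then gives $q_eg_e=\tilde q_e\tilde g_e$.
\end{proof}

\subsection{Hidden semi-Markovian environment}

We now take general sojourn times, as in \cite[Section 6]{RW18}. The switching epochs form a stationary renewal process whose sojourn time $\tau$ has finite mean. The successive states form an independent stationary irreducible chain with transition probabilities $p_e$. As in Model II, a transition $e$ brings a customer with service time $L_e$, and $Z_e$ counts these customers at time $0$. We assume that
\begin{equation}\label{eq:F}
\nbP(\tau\le t)\sim at^\gamma\quad(t\downarrow0),\qquad\text{for some }a>0\text{ and }\gamma\ge1 .
\end{equation}
This holds for all phase-type sojourn times, and whenever $\tau$ has a density with a finite positive limit at $0$.

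\begin{theorem}\label{th:semi}
Consider two such models on the same state space, each satisfying \eqref{eq:F} with its own constants. Let ${\cal C}$ be a cycle of transitions through $d\ge2$ distinct states. In both models assume, for all $e\in{\cal C}$, that $p_e>0$, that $L_e$ is unbounded, and that $L_e$ has a finite moment of some order greater than $2\gamma$. If $(Z_e)_{e\in{\cal C}}$ has the same law in both models, then there is $c>0$ such that $\tilde L_e$ is distributed as $L_e/c$ for all $e\in{\cal C}$. If the two inputs have the same law, then $c=1$.
\end{theorem}
\begin{proof}
Fix $f\in{\cal C}$ and $w\ge0$. Put $\sigma=1/(d\gamma)\in(0,1)$ and $\beta=(d-1)\sigma\in(0,1)$, and define
$$
\Phi(R)=\nbE\Big((1+w)^{Z_f}\prod_{e\in{\cal C}\setminus\{f\}}(1+R)^{Z_e}\Big),\qquad
\Lambda(t)^d=p_f\big(1+wg_f(t)\big)\prod_{e\in{\cal C}\setminus\{f\}}p_eg_e(t).
$$
With $a'=a\Gamma(1+\gamma)$, we shall prove that
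\begin{equation}\label{eq:weyl}
\lim_{R\to\infty}R^{-\beta}\log\Phi(R)=\int_0^\infty\big(a'\Lambda(t)\big)^{1/\gamma}dt .
\end{equation}
This is an analogue, at fixed load, of the heavy traffic formula of Glynn \cite{G95}. Since $\beta\ge1/(2\gamma)$, the moment assumption gives $\sum_{j\in\nbN}\max_{e\in{\cal C}}g_e(j)^\beta<\infty$. In particular the integral is finite.

\medskip\emph{Step 1: renewal estimates.} Let $T_n$ be a sum of $n$ independent sojourn times, and $N_\delta=\max\{n:T_n\le\delta\}$. For fixed $\delta>0$ and $z\to\infty$, we claim that
\begin{align}
\log\nbE\big(z^{1+N_\delta}\big)&\le(1+o(1))\,\delta\,(a'z)^{1/\gamma},\label{eq:ren1}\\
\log\sup_{n\in d\nbN}z^n\,\nbP(T_n\le\delta)&\ge(1-o(1))\,\delta\,(a'z)^{1/\gamma}.\label{eq:ren2}
\end{align}
By \eqref{eq:F}, $\nbE(\tau^r\ee^{-\theta\tau})\sim a\gamma\Gamma(\gamma+r)\theta^{-\gamma-r}$ as $\theta\to\infty$, for $r=0,1,2$. So the root $\theta(z)$ of $z\nbE(\ee^{-\theta\tau})=1$ is equivalent to $(a'z)^{1/\gamma}$.

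Let $\eta>0$ be small. Chernoff's bound with $\theta=\theta((1+\eta)z)$ gives $z^n\nbP(N_\delta\ge n)\le\ee^{\theta\delta}(1+\eta)^{-n}$. Summing over $n$ and letting $\eta\downarrow0$ gives \eqref{eq:ren1}.

Next, tilt the law of $\tau$ by $\ee^{-\theta\tau}$, with $\theta=\theta(z)$. Then $\theta\tau$ has mean tending to $\gamma$ and bounded variance. For $n\sim(1-\eta)\delta\theta/\gamma$, $T_n$ tends to $(1-\eta)\delta$ in tilted probability. So for large $z$,
$$
z^n\nbP(T_n\le\delta)=\nbE_\theta\big(\ee^{\theta T_n}\nbu_{[T_n\le\delta]}\big)\ge\tfrac12\ee^{(1-2\eta)\delta\theta},
$$
which gives \eqref{eq:ren2}.

\medskip\emph{Step 2: lower bound.} Let $A_1<A_2<\cdots$ be the ages at time $0$ of the past transitions $e_1,e_2,\dots$ Then $\Phi(R)=\nbE\prod_n\rho_{e_n}(A_n)$. Here $\rho_f=1+wg_f$, $\rho_e=1+Rg_e$ on ${\cal C}\setminus\{f\}$, and $\rho_e=1$ off ${\cal C}$. All these weights are nonincreasing and at least $1$.

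Take $n_1,\dots,n_r\in d\nbN$, and split the gaps $A_{n+1}-A_n$ into consecutive groups of these sizes. Consider the event that $A_1\le\delta$, that each group has sum at most $\delta$, and that the last $\sum_jn_j$ transitions run around ${\cal C}$. Restricting the expectation to this event gives
$$
\Phi(R)\ge c_\delta\prod_{j=1}^r\Big(R^{1-1/d}\Lambda\big((j+1)\delta\big)\Big)^{n_j}\nbP(T_{n_j}\le\delta),
$$
with $c_\delta>0$ independent of $R$ and of the $n_j$. Apply \eqref{eq:ren2}, then let $r\to\infty$ and $\delta\to0$. This proves the lower bound in \eqref{eq:weyl}.

\medskip\emph{Step 3: upper bound.} In this step, constants $C$ do not depend on $R$ or $n$. Let $P(t)$ be the matrix with entries $p_e\rho_e(t)$, and use the maximum row sum norm. Partition $[0,\infty)$ into intervals $[t_j,t_{j+1})$, of length $\delta$ up to an integer $t^*$ and of length $1$ afterwards. Let $n_j$ now be the number of ages in the $j$th interval.

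Given the ages, the expectation defining $\Phi(R)$ is at most $\prod_j\|P(t_j)^{n_j}\|$. Given the ages below $t_j$, $n_j$ is stochastically smaller than $1+N_{t_{j+1}-t_j}$. Therefore, if $\|P(t_j)^n\|\le C_jz_j^n$ for all $n$, with $z_j\ge1$, then
\begin{equation}\label{eq:blocks}
\log\Phi(R)\le\sum_j\Big(\log C_j+\log\nbE\big(z_j^{1+N_{t_{j+1}-t_j}}\big)\Big).
\end{equation}

Label the cycle $1\to2\to\dots\to d\to1$, with $f=(d,1)$. Put $h(i)=(i-1)/d$ on the cycle and $h=(d-1)/(2d)$ elsewhere. Conjugate $P(t)$ by multiplying its entry $(\ell,m)$ by $R^{h(\ell)-h(m)}$, and divide it by $R^{1-1/d}$. As $R\to\infty$, the entries off ${\cal C}$ tend to $0$. The limit is a weighted cycle matrix with spectral radius $\Lambda(t)$. So for $t_j<t^*$, $\eta>0$ and large $R$, we may take
$$
C_j=CR,\qquad z_j=R^{1-1/d}\big(\Lambda(t_j)+\eta\big).
$$

For $t_j\ge t^*$, put $R_j=R\max_{e\in{\cal C}}g_e(t_j)$, and assume $R\ge w$. If $R_j\le1$, take $C_j=1$ and $z_j=1+R_j$. The corresponding term of \eqref{eq:blocks} is at most $CR_j\le CR_j^\beta$. If $R_j>1$, the same conjugation with $R_j$ in place of $R$ allows $C_j=R_j$ and $z_j=CR_j^{1-1/d}$. By \eqref{eq:ren1}, the term is again at most $CR_j^\beta$. In both cases $C$ does not depend on $j$, $t^*$, $\delta$ or $\eta$. Altogether,
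$$
\limsup_{R\to\infty}R^{-\beta}\log\Phi(R)\le\sum_{t_j<t^*}\delta\big(a'(\Lambda(t_j)+\eta)\big)^{1/\gamma}+C\sum_{i\ge t^*}\max_{e\in{\cal C}}g_e(i)^\beta .
$$
Letting $\eta,\delta\to0$ and then $t^*\to\infty$ proves \eqref{eq:weyl}.

\medskip\emph{Step 4: inversion.} The limit in \eqref{eq:weyl} is positive and finite. So the two models have the same $\beta$, and hence the same $\sigma$. Let $K=(a')^{1/\gamma}\prod_{e\in{\cal C}}p_e^\sigma$, and set
$$
x(t)=K\int_0^t\prod_{e\in{\cal C}}g_e(r)^\sigma dr,\qquad s_e(x)=g_e(t(x)).
$$
The function $x(t)$ is strictly increasing, because the $L_e$ are unbounded. The right-hand side of \eqref{eq:weyl} equals $\int s_f^{-\sigma}(1+ws_f)^\sigma dx$.

Since $0<\sigma<1$, no coefficient of the binomial series vanishes. Expanding in $w\in[0,1)$, we see that the law of $(Z_e)_{e\in{\cal C}}$ determines $\int s_f^{n-\sigma}dx$ for every $n\ge1$. A finite measure on $[0,1]$ is determined by its moments, so the image of $dx$ under $s_f$ is determined. As $s_f$ is positive, nonincreasing and right continuous, the function $s_f$ itself is determined.

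This holds for every $f\in{\cal C}$, and the variable $x$ does not depend on $f$. Hence $Kt(x)=\int_0^x\prod_{e\in{\cal C}}s_e(y)^{-\sigma}dy$ is determined too. We conclude that $g_e(t/K)=\tilde g_e(t/\tilde K)$ for all $t\ge0$ and $e\in{\cal C}$. This is the assertion with $c=\tilde K/K$, and $K$ depends only on the input.
\end{proof}

\end{document}
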